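\documentclass[12pt]{article}
\usepackage[paperwidth=8.5in,paperheight=11in,
            left=1.25in,top=1in,
            textwidth=6in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\JS}{\mathrm{JS}}

\title{\bfseries A Short Proof of the Redundancy Formula\\
for Weighted Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive coder can limit its trust in training data by scaling
their counts by a weight~$\xi$. For the Krichevsky--Trofimov (KT)
estimator, Reznik expressed the resulting redundancy through a skewed
Jensen--Shannon divergence, by expanding the cost of each symbol and
integrating. We give a short, complete proof that avoids both steps.
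The code length is the difference of one function at the final and the
initial counts. Stirling's formula turns that function into an
entropy, and averaging the entropy needs a single fact: the variance
of a weighted count is at most its mean. The remainder is bounded in
terms of the alphabet size alone, for all pairs of sources. A Taylor
expansion in the same argument also evaluates the bounded term that
the original theorem leaves unspecified.
\end{abstract}

\section{Introduction}

Many practical coders start from statistics gathered in advance, such
as the context tables of a video coder~\cite{Marpe2003} or the
dictionary of a record compressor~\cite{Zstd}. These statistics save
part of the cost of learning the source. They also add a cost when the
message comes from a different source, and a redundancy formula has to
account for both effects.

The basic cases are well understood. Over an $m$-ary alphabet, with
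$d=m-1$, the untrained KT code spends $\frac d2\ln n+O(1)$ excess nats
on $n$ symbols~\cite{KT1981}. After $\ell$ matched training symbols it
spends $\frac d2\ln\frac{\ell+n}{\ell}+O(1)$
nats~\cite{KT1981,ReznikSzpankowski2003}, and sharp error terms for
binary sources are given in~\cite{BondaschiGastpar2026}. Reznik and
Anisimov treated mismatched training data at full
weight~\cite{ReznikAnisimov2003a,ReznikAnisimov2003b}.
Reznik~\cite{Reznik2026} then scaled the training counts by a
weight~$\xi$, as in the power prior~\cite{IbrahimChen2000}. His main
theorem~\cite[Theorem~1]{Reznik2026} gives the redundancy up to a term
bounded uniformly in $(\xi,\ell,n)$. It underlies his rule
$\xi^*=d/(2\ell D+d)$ for sources at divergence~$D$.

The existing argument, sketched in~\cite{Reznik2026} and developed
in~\cite[Theorem~2]{ReznikDiscounting2026}, proceeds symbol by symbol.
It expands each expected loss to second order, cancels the bias of the
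pseudo-counts against part of the variance, replaces the sum by an
integral, and evaluates the integral by a differential identity for
the Jensen--Shannon divergence. It must also add up $n$ errors. The
error bound displayed in~\cite[Eq.~(9)]{Reznik2026} sums to order
$\ln(1+n/(\xi\ell))$ at a fixed mismatch, so uniformity in~$n$ needs a
further estimate.

This paper replaces those steps by one estimate, used twice. The code
length equals $L(B)-L(A)$, where $A$ and $B$ are the count vectors
before and after the message and $L$ is an explicit function. Every
weighted count vector~$Z$ with total~$\nu\ge1$ satisfies
\[
\E L(Z)\;=\;\nu H(\E Z/\nu)+\frac d2\ln\nu+O(1),
\]
with $H$ the entropy. Subtracting the instance for~$A$ from the
instance for~$B$ gives the theorem.

The tools are classical. Writing the KT code through Gamma functions
and applying Stirling's formula is the standard analysis of the
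unweighted code~\cite{KT1981,XieBarron1997}. For the weighted code,
the Gamma form is used in~\cite[Section~6]{ReznikDiscounting2026} for
numerical evaluation. Our entropy estimates adapt the usual chi-square
bound on the bias of the empirical entropy,
see~\cite{Paninski2003}, and Miller's expansion of that
bias~\cite{Miller1955}. The contribution is the observation that these
arguments tolerate fractional counts drawn from different sources, and
so give the whole theorem directly.

Section~\ref{sec:code} puts the code in closed form.
Section~\ref{sec:analysis} proves the theorem.
Section~\ref{sec:bounded}, which that proof does not need, goes beyond
the original statement and evaluates the bounded term.
Section~\ref{sec:concl} concludes.

\section{The Weighted KT Code in Closed Form}
\label{sec:code}

We use the model of~\cite{Reznik2026}, with alphabet
$\{1,\dots,m\}$, $m\ge2$. The training sequence
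$x_T\sim P_T^{\,\ell}$ and the message $x_S\sim P_S^{\,n}$ are
independent. Let $k(u)$ be the vector of symbol counts of a
sequence~$u$. For a weight $\xi\in(0,1]$, put
\[
\lambda=\xi\ell,\qquad A=\xi\,k(x_T),\qquad B=A+k(x_S).
\]
Here $\lambda$ is the \emph{effective training length}, written
$\ell_{\mathrm{eff}}$ in~\cite{Reznik2026}. The coder starts with the
counts~$A$. When it holds counts $z=(z_1,\dots,z_m)$ with
total~$\nu$, it gives symbol~$x$ the probability
\begin{equation}\label{eq:kt}
\frac{z_x+\frac12}{\nu+\frac m2},
\end{equation}
and then adds one to the count of the symbol that occurs. It ends with
the counts~$B$. The product of the probabilities used is
$Q_\xi(x_S\mid x_T)$, and the \emph{average redundancy}, in nats, is
\[
R_n(\xi)=\E\bigl[-\ln Q_\xi(x_S\mid x_T)\bigr]-nH(P_S),
\]
where $H(P)=-\sum_xP(x)\ln P(x)$ and $0\ln0=0$.

Define
\begin{equation}\label{eq:L}
L(z)=\ln\Gamma\bigl(\nu+\tfrac m2\bigr)
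 -\sum_x\ln\Gamma\bigl(z_x+\tfrac12\bigr)+\tfrac d2\ln2\pi .
\end{equation}
Since $\Gamma(t+1)=t\,\Gamma(t)$, adding one to~$z_x$ raises~$L$ by
the negative logarithm of~\eqref{eq:kt}. The code length therefore
telescopes to $L(B)-L(A)$, and
\begin{equation}\label{eq:telescope}
R_n(\xi)=\E L(B)-\E L(A)-nH(P_S).
\end{equation}

\section{Redundancy Analysis}
\label{sec:analysis}

For the mixture $M_\gamma=\gamma P_T+(1-\gamma)P_S$, the \emph{skewed
Jensen--Shannon divergence}~\cite{Lin1991} is
\begin{equation}\label{eq:JS}
\JS_\gamma(P_T,P_S)=H(M_\gamma)-\gamma H(P_T)-(1-\gamma)H(P_S).
\end{equation}
The proof uses only this definition. Throughout, the constants
in~$O(\cdot)$ depend at most on~$m$ unless a subscript shows otherwise.

The one outside fact needed is Stirling's
formula~\cite[Eq.~5.11.8]{DLMF}: for fixed $c>0$ and all $t\ge1$,
\begin{equation}\label{eq:stirling}
\ln\Gamma(t+c)=\bigl(t+c-\tfrac12\bigr)\ln t-t+\tfrac12\ln2\pi+O_c(1/t).
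\end{equation}
At $c=\frac12$ its remainder,
$r(t)=\ln\Gamma(t+\frac12)-t\ln t+t-\frac12\ln2\pi$, is continuous
down to $t=0$. Hence $r(t)=O(1/(1+t))$ for all $t\ge0$, and small or
empty counts need no separate treatment.

Call $Z$ a \emph{weighted count vector} if
$Z_x=\sum_iw_i\mathbf 1\{X_i=x\}$ for finitely many independent
symbols~$X_i$ and fixed weights $w_i\in[0,1]$. The symbols may have
different distributions~$P_i$. The total $\nu=\sum_iw_i$ is not
random, and the mean~$\mu_x$ and variance~$\sigma_x^2$ of~$Z_x$ obey
\begin{equation}\label{eq:var}
\sigma_x^2=\sum_iw_i^2P_i(x)\bigl(1-P_i(x)\bigr)
 \;\le\;\sum_iw_iP_i(x)=\mu_x .
\end{equation}

\begin{lemma}\label{lem:mean}
If $Z$ is a weighted count vector with total $\nu\ge1$ and mean
$\nu P$, then
\[
\E L(Z)=\nu H(P)+\frac d2\ln\nu+O(1).
\]
\end{lemma}

\begin{proof}
Insert \eqref{eq:stirling} in~\eqref{eq:L}. The linear and constant
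terms cancel, leaving
\[
L(Z)=\bigl(\nu+\tfrac d2\bigr)\ln\nu
 -\sum_x\bigl[Z_x\ln Z_x+r(Z_x)\bigr]+O(1/\nu).
\]
Since $\nu H(P)=\nu\ln\nu-\sum_x\mu_x\ln\mu_x$, taking expectations
gives
\begin{equation}\label{eq:mean}
\E L(Z)=\nu H(P)+\frac d2\ln\nu
 -\sum_x\bigl[g_x+\E\,r(Z_x)\bigr]+O(1/\nu),
\end{equation}
where $g_x=\E[Z_x\ln(Z_x/\mu_x)]$, or $g_x=0$ if $\mu_x=0$. The
function~$r$ is bounded. For $\mu_x>0$, apply
$u-1\le u\ln u\le u(u-1)$, valid for all $u\ge0$, to $u=Z_x/\mu_x$.
Taking expectations and using~\eqref{eq:var} gives
$0\le g_x\le\sigma_x^2/\mu_x\le1$.
\end{proof}

\begin{theorem}[Redundancy formula]\label{thm:main}
Let $\lambda=\xi\ell\ge1$ and $\gamma=\lambda/(\lambda+n)$. For all
sources $P_T,P_S$ and all $n\ge1$,
\begin{equation}\label{eq:main}
R_n(\xi)=\frac d2\ln\frac{\lambda+n}{\lambda}
 +(\lambda+n)\,\JS_\gamma(P_T,P_S)
 -\frac{(1-\xi)\,d\,n}{2(\lambda+n)}+\mathcal E,
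\end{equation}
where $|\mathcal E|$ is at most a constant depending only on~$m$.
\end{theorem}

\begin{proof}
Both $A$ and $B$ are weighted count vectors. Their totals are
$\lambda$ and $\lambda+n$, and their means are $\lambda P_T$ and
$(\lambda+n)M_\gamma$. By \eqref{eq:telescope} and
Lemma~\ref{lem:mean},
\[
R_n(\xi)=\frac d2\ln\frac{\lambda+n}{\lambda}
 +\bigl[(\lambda+n)H(M_\gamma)-\lambda H(P_T)-nH(P_S)\bigr]+O(1).
\]
The bracket is $(\lambda+n)\JS_\gamma(P_T,P_S)$ by~\eqref{eq:JS}, and
the third term of~\eqref{eq:main} lies in $[-d/2,0]$.
\end{proof}

This proves Theorem~1 of~\cite{Reznik2026} in full. That theorem
asserts~\eqref{eq:main} as $\lambda\to\infty$, with $\xi$ fixed or
vanishing, and with $\mathcal E=O(\lambda^{-1/2})+O(1)^*$, where
$O(1)^*$ is bounded uniformly in $(\xi,\ell,n)$. The bound above holds
from $\lambda=1$ on. It is also uniform in the sources, including
those that give some symbols probability zero.

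\section{The Bounded Term}
\label{sec:bounded}

The third term of~\eqref{eq:main} is itself bounded, so neither the
original statement nor Theorem~\ref{thm:main} separates it from the
remainder. The choice of weight, however, depends on terms of this
size. To resolve them it suffices to evaluate the quantity~$g_x$ that
Lemma~\ref{lem:mean} only bounded.

\begin{lemma}\label{lem:sharp}
In the setting of Lemma~\ref{lem:mean}, if every $\mu_x$ is positive,
then
\[
\E L(Z)=\nu H(P)+\frac d2\ln\nu-\sum_x\frac{\sigma_x^2}{2\mu_x}
 +O\Bigl(\sum_x\frac1{\mu_x}\Bigr).
\]
\end{lemma}

\begin{proof}
If some $\mu_x<1$, this follows from Lemma~\ref{lem:mean}
and~\eqref{eq:var}. So let every $\mu_x\ge1$. Uniformly for $u\ge-1$,
\[
(1+u)\ln(1+u)=u+\tfrac12u^2-\tfrac16u^3+O(u^4),
\]
because the remainder divided by~$u^4$ extends continuously to
$[-1,\infty)$ and vanishes at infinity. The variable $Z_x-\mu_x$ is a
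sum of independent centered terms in $[-1,1]$, so
\[
\bigl|\E(Z_x-\mu_x)^3\bigr|\le\sigma_x^2\le\mu_x,\qquad
\E(Z_x-\mu_x)^4\le\sigma_x^2+3\sigma_x^4\le4\mu_x^2 .
\]
Substituting $u=(Z_x-\mu_x)/\mu_x$, multiplying by~$\mu_x$, and
averaging gives $g_x=\sigma_x^2/(2\mu_x)+O(1/\mu_x)$. By Chebyshev's
inequality $\Pr(Z_x<\mu_x/2)\le4/\mu_x$, so $r(t)=O(1/(1+t))$ gives
$\E\,r(Z_x)=O(1/\mu_x)$. Insert both estimates in~\eqref{eq:mean} and
note that $1/\nu\le1/\mu_x$.
\end{proof}

\begin{theorem}[Explicit remainder]\label{thm:sharp}
Suppose that $P_T(x),P_S(x)\ge\delta>0$ for all~$x$, and write
$v_x(P)=P(x)(1-P(x))$. Then the remainder in Theorem~\ref{thm:main} is
$\mathcal E=\Delta+O(1/(\delta\lambda))$, where
\begin{equation}\label{eq:Delta}
\Delta=\sum_x
 \frac{\xi\gamma\,[v_x(M_\gamma)-v_x(P_T)]
      +(1-\gamma)\,[v_x(M_\gamma)-v_x(P_S)]}{2M_\gamma(x)} .
\end{equation}
Moreover, $|\Delta|\le\gamma(1-\gamma)\,\|P_T-P_S\|_1/\delta$.
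\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:sharp} in~\eqref{eq:telescope}. All the means are
at least~$\delta\lambda$. Since $\sum_xv_x(P)/P(x)=d$ for every
positive distribution~$P$, the sum $\sum_x\sigma_x^2/\mu_x$ equals
$\xi d$ for~$A$, and for~$B$ it equals
\[
\sum_x\frac{\xi\gamma\,v_x(P_T)+(1-\gamma)\,v_x(P_S)}{M_\gamma(x)}
 =(\xi\gamma+1-\gamma)\,d-2\Delta .
\]
Half the first value minus half the second is
$-\frac d2(1-\xi)(1-\gamma)+\Delta$, which is the third term
of~\eqref{eq:main} plus~$\Delta$. Finally, $t(1-t)$ is $1$-Lipschitz
on $[0,1]$. The two brackets in~\eqref{eq:Delta} are therefore at most
$(1-\gamma)|P_T(x)-P_S(x)|$ and $\gamma|P_T(x)-P_S(x)|$ in absolute
value, which gives the bound on~$\Delta$.
\end{proof}

The two-scale formula of~\cite{Reznik2026} now follows with a
quantified error. Write $D(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$ and
$D=D(P_T\|P_S)$.

\begin{corollary}[Two-scale redundancy]\label{cor:twoscale}
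Under the hypotheses of Theorem~\ref{thm:sharp},
\begin{equation}\label{eq:twoscale}
R_n(\xi)=\frac d2\ln\frac n{\xi\ell}
 +\xi\Bigl(\ell D+\frac d2\Bigr)-\frac d2
 +O_\delta\Bigl(\frac1\lambda+(1+\lambda D)\frac\lambda n\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
Definition~\eqref{eq:JS} rearranges to
$\JS_\gamma(P_T,P_S)=\gamma D-D(M_\gamma\|P_S)$. By $\ln u\le u-1$ and
Pinsker's inequality $\|P_T-P_S\|_1^2\le2D$,
\[
0\le D(M_\gamma\|P_S)
 \le\gamma^2\sum_x\frac{(P_T(x)-P_S(x))^2}{P_S(x)}
 \le\frac{2\gamma^2D}{\delta}.
\]
As $\gamma\le\lambda/n$, the second term of~\eqref{eq:main} is
$\lambda D+O_\delta(\lambda^2D/n)$. The first and third terms are
within $O(\lambda/n)$ of $\frac d2\ln\frac n\lambda$ and
$-\frac d2(1-\xi)$, and $\Delta=O_\delta(\lambda/n)$.
\end{proof}

Two consequences bear on how the formula is used.

\emph{Size of the bounded term.} At fixed~$\delta$, the term $\Delta$
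tends to zero as the sources approach each other, and also as
$\gamma\to0$ or $\gamma\to1$. In these regimes the three explicit
terms of~\eqref{eq:main} are accurate to~$o(1)$ as $\lambda\to\infty$.
In general the bounded term cannot be dropped: at $\xi=1$,
\[
\Delta=\frac{\gamma(1-\gamma)}2
 \sum_x\frac{(P_T(x)-P_S(x))^2}{M_\gamma(x)},
\]
a positive constant when $n=\ell$ and the sources are fixed and
distinct.

\emph{Optimal weight.} The explicit part of~\eqref{eq:twoscale} is
strictly convex in~$\xi$. Its minimum is at Reznik's weight
$\xi^*=d/(2\ell D+d)$, for which $\lambda^*=\xi^*\ell$ obeys the
harmonic law $1/\lambda^*=1/\ell+2D/d$. Since $\lambda^*D\le d/2$, for
fixed $\delta$ and fixed $c>0$ with $c\,\xi^*\le1$ we get
\[
R_n(c\,\xi^*)=\frac d2\ln\frac n{\lambda^*}
 +\frac d2\,(c-1-\ln c)+o(1)
\]
as $\lambda^*\to\infty$ and $\lambda^*/n\to0$. This limit forces
$D\to0$, so it relies on the error being uniform over the sources.

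\section{Conclusions}
\label{sec:concl}

The length of the weighted KT code is determined by its first and last
count vectors. One estimate, applied to each, gives the redundancy
formula. The Jensen--Shannon term appears as a difference of
entropies, and the remainder is uniform in the message length because
nothing is summed over the message. The variances of the same two
vectors supply the constant term, and with it the accuracy needed to
compare weights.

\end{document}
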